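\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\allowdisplaybreaks[4]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title[Local limit theorems and expansions for entropy estimators]{Local limit theorems and Edgeworth expansions for estimators of entropy and diversity indices on infinite alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear part of an entropy estimator is discrete, and for a geometric distribution it lives on a lattice. We ask whether the estimator inherits this structure. For the plug-in, Miller-Madow and jackknife estimators, we show that a central limit theorem extends to intervals of every polynomially small length if and only if the support is infinite. The same holds for a large class of diversity indices. For Shannon's entropy, the one-term Edgeworth expansion is valid for every distribution with infinite support, and expansions of all orders are valid when the probabilities decay subexponentially. For the geometric distribution $p_j\propto e^{-\lambda j}$, the best exponent of accuracy of these expansions is exactly $\frac12+\frac1{4\lambda}\ln(1+4\pi^2/\lambda^2)$.
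\end{abstract}

\maketitle

\section{Introduction}

A diversity index summarizes a distribution on a set of unordered categories by one number. The standard examples are Shannon's entropy \cite{Sh}, Simpson's index \cite{Si} and the family of R\'enyi \cite{Re}. When the categories are species or words, it is natural to allow infinitely many of them. An index is usually estimated by inserting the sample proportions. For Shannon's entropy one often adds the Miller-Madow correction \cite{Mi} or applies the jackknife \cite{Za}.

On countable alphabets, central limit theorems for these estimators were proved by Zhang and Zhang \cite{ZZ}, following Paninski \cite{Pa}, by Grabchak and Zhang \cite{GZ}, and by Chen et al. \cite{Ch}. Yu and Miao \cite{YM} obtained Berry-Esseen bounds, of order $n^{-1/4}$ at best, and Hashino and Tsukuda \cite{HT} studied the bias of the plug-in estimator under regular variation. The bounds in \cite{YM} compare the estimator with its linear part, which for entropy is $-n^{-1}\sum_k\ln p(X_k)$. For the geometric distribution in \cite[Example 3.2]{YM}, this average lives on a lattice. Its distribution function has jumps of order $n^{-1/2}$, so no continuous function approximates it to a higher order. It is natural to ask whether the estimator itself meets the same obstruction.

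The general theory of Edgeworth expansions does not answer this question. Bhattacharya and Ghosh \cite{BG}, Bentkus et al. \cite{BGZ}, and Bloznelis and G\"otze \cite{BlG} assume Cram\'er's condition, which fails for every discrete variable. For sums, Diophantine conditions can replace it \cite{AP,Bo,DH}, but they exclude sums that live on a fixed lattice. G\"otze and van Zwet \cite{GvZ} analyzed a particular discrete non-lattice statistic. The work closest to ours in method is that of Mirakhmedov et al. \cite{MJM}, who derived expansions for sums of functions of the cell counts in urn models with a growing finite number of cells.

We show that an infinite support always removes the obstruction at order $n^{-1/2}$, and we find the order at which it returns. Each frequent letter contributes a small nonlinear term, and these terms together smooth the distribution without any Diophantine assumption. Section 2 gives a local limit theorem at all polynomial scales for diversity indices. Section 3 treats the three entropy estimators, gives their Edgeworth expansions with the exact exponent of accuracy, and works out examples. Section 4 contains the proofs.

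\section{Diversity indices}

Let $X_1,X_2,\dots$ be independent random variables on the alphabet $\{1,2,\dots\}$ with a fixed distribution $\mathbf P=\{p_j\}$. We label the letters so that $p_1\ge p_2\ge\cdots$, and write $p(j)=p_j$. Let $Y_j$ be the number of occurrences of $j$ among $X_1,\dots,X_n$. For $g:[0,1]\to\rr$ with $g(0)=0$, the index and its plug-in estimator are
$$
\theta=\sum_jg(p_j),\qquad \hat\theta_n=\sum_jg(Y_j/n).
$$
We write $\Phi$ for the standard normal distribution function. Constants may depend on $\mathbf P$, $g$ and other fixed parameters, but not on $n$.

\begin{defn}
A sequence of random variables $W_n$ is \emph{locally normal} if, for every $A>0$,
$$
\sup_{x\in\rr}\ \sup_{\delta\ge n^{-A}}\frac1\delta\Big|\pp(x<W_n\le x+\delta)-\big(\Phi(x+\delta)-\Phi(x)\big)\Big|\longrightarrow0 .
$$
\end{defn}

The largest atom of a locally normal sequence is smaller than every power of $n$. In particular, normalized sums of lattice variables are never locally normal.

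Put $a_j=g'(p_j)$. If the $a_j$ are not all equal, their \emph{span} $d$ is the largest positive number such that $a_j-a_1\in d\zz$ for all $j$. We set $d=0$ if there is no such number.

\begin{thm}\label{thmG}
Let $\mathbf P$ have infinite support and let $g$ be infinitely differentiable on $(0,1)$. Assume that the $a_j$ are not all equal and that
\begin{equation}\label{G1}
\text{for each } r\ge2,\quad g^{(r)}(p_j)\ne0\ \text{ for infinitely many } j .
\end{equation}
\begin{enumerate}[$(1)$]
\item For every $A>0$ and all $\delta\ge n^{-A}$,
$$\sup_x\pp(x\le\sqrt n\,\hat\theta_n\le x+\delta)\le C\delta .$$
\item Assume in addition that
\begin{equation}\label{G2}
d=0\qquad\text{or}\qquad\sum_j\big(p_jg''(p_j)\big)^2=\infty .
\end{equation}
If $W_n=\sqrt n(\hat\theta_n-c_n)/\sigma$ converges in distribution to $N(0,1)$ for some constants $c_n$ and $\sigma>0$, then $W_n$ is locally normal.
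\end{enumerate}
\end{thm}

For the indices $h_{\mu,\nu}=\sum_jp_j^\mu(1-p_j)^\nu$ considered in \cite{GZ,YM}, this gives a characterization.

\begin{cor}\label{corG}
Let $g(x)=x^\mu(1-x)^\nu$ with $\mu>0$ and $\nu\ge0$. Suppose that $W_n=\sqrt n(\hat\theta_n-c_n)/\sigma$ converges in distribution to $N(0,1)$. Then $W_n$ is locally normal if and only if $\mathbf P$ has infinite support and $\mu,\nu$ are not both integers.
\end{cor}

\begin{exa}
Let $g(x)=x^\mu$ with $\mu>3/2$, and let $\mathbf P$ be any distribution with infinite support. By \cite[Corollary 2.1]{YM}, the central limit theorem holds with $c_n=\theta$ and $\sigma^2=\Var(g'(p(X_1)))>0$. Hence the estimator is locally normal for every non-integer $\mu>3/2$. It is not locally normal for Simpson's index, where $\mu=2$.
\end{exa}

\section{Shannon's entropy and its bias-corrected estimators}

Now let $g(x)=-x\ln x$. Then $\theta$ is the entropy $H$, the plug-in estimator is denoted by $\hat H_n$, and $d$ is the span of the numbers $\ln p_j$. Let $\hat m$ be the number of distinct letters in the sample, and let $\hat H_n^{(k)}$ be the plug-in estimator computed without $X_k$. The Miller-Madow and jackknife estimators are
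$$
\hat H_{MM}=\hat H_n+\frac{\hat m-1}{2n},\qquad
\hat H_{JK}=n\hat H_n-\frac{n-1}n\sum_{k=1}^n\hat H_n^{(k)} .
$$
From now on, $\tilde H_n$ stands for any one of $\hat H_n$, $\hat H_{MM}$ and $\hat H_{JK}$.

\begin{thm}\label{thmL}
Suppose that $\sqrt n(\tilde H_n-c_n)/\sigma$ converges in distribution to $N(0,1)$ for some constants $c_n$ and $\sigma>0$. Then this sequence is locally normal if and only if $\mathbf P$ has infinite support.
\end{thm}

Thus, for infinite support, the central limit theorems of \cite{ZZ,Ch,YM} hold locally with no further assumption.

We turn to expansions. Let
$$
Z_n=\frac{\tilde H_n-\ee\tilde H_n}{\sqrt{\Var(\tilde H_n)}},
$$
and let $\kappa_{r,n}$ be the $r$th cumulant of $Z_n$. Since $\tilde H_n$ is bounded for each $n$, no moment condition is needed to define them. The Edgeworth expansion with $s\ge0$ correction terms is the function $G_{n,s}$ that vanishes at $-\infty$ and has Fourier-Stieltjes transform
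\begin{equation}\label{edge}
\hat G_{n,s}(\tau)=e^{-\tau^2/2}\sum_{\substack{k_1,\dots,k_s\ge0\\k_1+2k_2+\dots+sk_s\le s}}\ \prod_{l=1}^s\frac1{k_l!}\left(\frac{\kappa_{l+2,n}(i\tau)^{l+2}}{(l+2)!}\right)^{k_l}.
\end{equation}
For example, $G_{n,0}=\Phi$ and $G_{n,1}(x)=\Phi(x)+\frac16\kappa_{3,n}(1-x^2)\Phi'(x)$. Put
$$
\Delta_{n,s}=\sup_x|\pp(Z_n\le x)-G_{n,s}(x)| .
$$
The accuracy depends on the span $d$ and on the decay rates
$$
\underline\lambda=\liminf_{j\to\infty}\frac{\ln(1/p_j)}j,\qquad
\overline\lambda=\limsup_{j\to\infty}\frac{\ln(1/p_j)}j,
$$
through the function
\begin{equation}\label{Gamma}
\Gamma(\lambda,d)=\frac12+\frac1{4\lambda}\ln\left(1+\frac{4\pi^2}{d^2}\right).
\end{equation}
We set $\Gamma(\infty,d)=1/2$. For $\lambda<\infty$, we set $\Gamma(\lambda,d)=\infty$ if $\lambda=0$ or $d=0$. Finally, let $L_n=1$ if
\begin{equation}\label{mom}
\ee|\ln p(X_1)|^r<\infty\quad\text{for all } r\ge1,
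\end{equation}
and let $L_n=\ln n$ otherwise. Condition \eqref{mom} holds whenever $p_j=O(j^{-a})$ for some $a>1$.

\begin{thm}\label{thmE}
Let $\mathbf P$ be any distribution with infinite support. Then
\begin{equation}\label{E1}
\Delta_{n,1}=o(n^{-1/2}).
\end{equation}
Moreover, for every $s\ge0$, every $\gamma<\Gamma(\overline\lambda,d)$ and all large $n$,
\begin{equation}\label{E2}
\Delta_{n,s}\le C\left(\frac{L_n^3}{\sqrt n}\right)^{s+1}+Cn^{-\gamma}.
\end{equation}
\end{thm}

\begin{cor}\label{corE}
Let $\mathbf P$ have infinite support and satisfy \eqref{mom}. Put $\sigma^2=\Var(\ln p(X_1))$ and $\mu_3=\ee(-\ln p(X_1)-H)^3$. Then $n\Var(\tilde H_n)\to\sigma^2$ and, uniformly in $x$,
$$
\pp(Z_n\le x)=\Phi(x)+\frac{\mu_3-3\sigma^2}{6\sigma^3\sqrt n}(1-x^2)\Phi'(x)+o(n^{-1/2}).
$$
If $p_j^{1/j}\to1$, or if $d=0$ and $\overline\lambda<\infty$, then $\Delta_{n,s}=O(n^{-(s+1)/2})$ for every $s$.
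\end{cor}

The next theorem shows that the exponent \eqref{Gamma} is sharp.

\begin{thm}\label{thmS}
Let $\mathbf P$ have infinite support, with $d>0$ and $\underline\lambda>0$. Then for every $s\ge0$ and every $\gamma>\Gamma(\underline\lambda,d)$,
$$
\limsup_{n\to\infty}n^\gamma\Delta_{n,s}=\infty .
$$
\end{thm}

Consequently, if $j^{-1}\ln(1/p_j)\to\lambda\in[0,\infty]$ and $(\lambda,d)\ne(\infty,0)$, then for all three estimators
$$
\sup\{\gamma:\ \Delta_{n,s}=O(n^{-\gamma})\text{ for some } s\}=\Gamma(\lambda,d).
$$

\begin{rem}
The formula can be read as follows. The lattice produces an oscillation of size $n^{-1/2}$ at the frequency $t_0=2\pi/d$. Each letter with large $np_j$ adds to $n\tilde H_n$ a term close to $-\chi_1^2/2$, which damps this oscillation by the factor $(1+t_0^2)^{-1/4}$. There are about $\lambda^{-1}\ln n$ such letters.
\end{rem}

\begin{rem}
The statistic $\sqrt n(\tilde H_n-H)/\sigma$ of \cite{YM} is a deterministic affine function of $Z_n$, so the expansions transfer to it by a change of variable. The assumption of infinite support cannot be dropped from \eqref{E1}: on two letters, $\tilde H_n$ has atoms of order $n^{-1/2}$. We do not determine the behavior at $\gamma=\Gamma$, nor the exact exponent when $(\lambda,d)=(\infty,0)$.
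\end{rem}

\begin{exa}
Let $p_j\propto j^{-a}$ with $a>1$. Then $\Delta_{n,s}=O(n^{-(s+1)/2})$ for every $s$. The same is true if, for each $k\ge0$, there are $2^k$ letters of probability $2^{-2k-1}$. In the second case the linear part lives on a lattice.
\end{exa}

\begin{exa}
Let $p_j=(e^\lambda-1)e^{-\lambda j}$. Then $d=\lambda$, and the exact exponent is $\Gamma(\lambda,\lambda)$. For $p_j=2^{-j}$ it equals $2.094\ldots$, so $\Delta_{n,3}=O(n^{-2})$, while no number of terms gives $O(n^{-2.1})$. For $p_j=9\cdot10^{-j}$ it equals $0.731\ldots$. If a small mass is moved between the first two letters so that $\lambda^{-1}\ln(p_1/p_3)$ becomes irrational, then $d=0$ and the expansions of all orders are valid.
\end{exa}

\section{Proofs of main results}

We first recall three classical tools. We write $\kappa_r(\cdot)$ for the $r$th cumulant and $\langle x\rangle$ for the distance from $x$ to $2\pi\zz$. Throughout, $n$ is large.

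\begin{lem}\label{lemF}
Let $T>0$.
\begin{enumerate}[$(1)$]
\item {\rm(Esseen; see \cite[Chapter V]{Pe}.)} Let $F$ be a distribution function. Let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$ and $G(\infty)=1$. Then, for an absolute constant $C$,
$$
\sup|F-G|\le C\int_{-T}^T\frac{|\hat F(\tau)-\hat G(\tau)|}{|\tau|}\,d\tau+\frac{C\sup|G'|}T .
$$
\item {\rm(Selberg; see \cite{Va}.)} For every bounded interval $I$ there are continuous integrable functions $w_-\le\mathbf 1_I\le w_+$, with Fourier transforms supported in $[-T,T]$, such that $\int|w_\pm-\mathbf 1_I|=2\pi/T$.
\end{enumerate}
\end{lem}

\begin{lem}[van der Corput; {\cite[Theorems 5.9, 5.11, 5.13]{Ti}}]\label{lemV}
Let $r\ge2$ and $\alpha=1/(2^r-2)$. Let $F$ be a real $C^r$ function with $0<\Lambda\le|F^{(r)}|\le C_0\Lambda$ on an interval $I$ of length at most $\ell$, where $\ell\ge1$. Then
$$
\Big|\sum_{k\in I\cap\zz}e^{iF(k)}\Big|\le C(r,C_0)\big(\ell\Lambda^\alpha+\ell^{1-2^{2-r}}\Lambda^{-\alpha}\big).
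$$
\end{lem}

\begin{lem}[Leonov and Shiryaev \cite{LS}]\label{lemLS}
Let $\xi$ have moments of all orders. The joint cumulant of $\xi^{d_1},\dots,\xi^{d_r}$ equals $\sum_{\mathcal Q}\prod_{E\in\mathcal Q}\kappa_{|E|}(\xi)$. The sum runs over the partitions $\mathcal Q$ of the $d_1+\dots+d_r$ factors whose blocks connect all $r$ groups of factors.
\end{lem}

Next we put the estimators in a common form. Let $b(0)=0$, and for $x\ge1$ let
$$
b(x)=0,\qquad b(x)=\frac12,\qquad b(x)=\sum_{l\ge0}\frac{x^{-l}}{(l+1)(l+2)}
$$
for the plug-in, Miller-Madow and jackknife estimators, respectively. In each case $0\le b\le1$, and $b^{(r)}(x)=O(x^{-r-1})$ for $r\ge1$ and $x\ge2$. We have
\begin{equation}\label{common}
n\tilde H_n=n\hat H_n+\sum_jb(Y_j)-b(n).
\end{equation}
Only the jackknife needs checking. With $D_k=k\ln k-(k-1)\ln(k-1)$, we have $n\hat H_n-(n-1)\hat H_n^{(k)}=D_n-D_{Y_j}$ when $X_k=j$. Summing over $k$ and using $kD_k=k\ln k+k-b(k)$ gives \eqref{common}.

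Define
$$
f_n(x)=ng(x/n)+b(x),\qquad S_n=\sum_jf_n(Y_j),\qquad\chi_n(t)=\ee e^{itS_n}.
$$
For a general index we take $b=0$ and $g=0$ on $(1,\infty)$, so that $S_n=n\hat\theta_n$. For entropy we take $g(x)=-x\ln x$ on $[0,\infty)$, so that $S_n=n\tilde H_n+b(n)$. When the support is infinite, this $g$ satisfies \eqref{G1} and \eqref{G2}, since $xg''(x)=-1$, and the $a_j$ are not all equal.

Let $N_j$ be independent Poisson variables with means $m_j=np_j$. Put $N^*=\sum_jN_j$, $S^*=\sum_jf_n(N_j)$ and
$$
\phi_j(t,u)=\ee e^{itf_n(N_j)+iuN_j},\qquad\rho_j(t)=\sup_u|\phi_j(t,u)|.
$$
Given $N^*=n$, the sequence $(N_j)$ has the law of $(Y_j)$. This yields Bartlett's formula \cite{Ba,MJM}
\begin{equation}\label{bart}
\chi_n(t)=\frac1{\varpi_n}\int_{-\pi}^\pi e^{-iun}\prod_j\phi_j(t,u)\,du,
\end{equation}
where $\varpi_n=2\pi\pp(N^*=n)=\sqrt{2\pi/n}\,(1+O(1/n))$.

The next three lemmas bound $\chi_n$ away from the origin. The idea of multiplying small van der Corput savings over many variables comes from Waring's problem with non-integer exponents \cite{Se}. Put
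$$
J_2(x)=[1,x^{3/4}],\qquad J_r(x)=[x^{r-9/4},x^{r-5/4}]\quad(r\ge3),
$$
and $\epsilon_r=1/(4r2^r)$. The intervals $J_r(x)$ with $2\le r\le A+3$ cover $[1,x^A]$.

\begin{lem}\label{lem1}
Let $N$ be Poisson with large mean $m$, and fix $c\in(0,1)$. Let $f$ be a real function that is smooth on $I=[(1-c)m,(1+c)m]$, with $|f^{(r)}|\le C_rm^{1-r}$ on $I$ for all $r\ge2$. Put $\phi(t,u)=\ee e^{itf(N)+iuN}$. The following bounds are uniform over such $f$.
\begin{enumerate}[$(1)$]
\item For every integer $B\ge1$ and all real $t,u$,
$$
|\phi(t,u)|\le C\left(1+\frac{\sqrt m\,\langle u+tf'(m)\rangle}{1+|t|}\right)^{-B}.
$$
\item With $\beta=mf''(m)$, uniformly for bounded $t$ as $m\to\infty$,
$$\sup_u|\phi(t,u)|\le(1+t^2\beta^2)^{-1/4}+o(1).$$
\item Fix $r\ge2$ and $c_0>0$. If $|f^{(r)}|\ge c_0m^{1-r}$ on $I$ and $m\le x\le m/c_0$, then $\sup_u|\phi(t,u)|\le C|t|^{-\epsilon_r}$ for $|t|\in J_r(x)$.
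\end{enumerate}
\end{lem}

\begin{proof}
Write $\pi_k=\pp(N=k)$ and $y_k=(k-m)/\sqrt m$ for $k\in\zz$. Put $v=u+tf'(m)$ and $R(x)=f(x)-f(m)-f'(m)(x-m)$. Then $|\phi|=|\sum_k\pi_ke^{itR(k)}e^{ivk}|$.

(1) Let $\nabla$ be the backward difference in $k$. Summation by parts gives
$$
|1-e^{iv}|^B|\phi|\le\sum_k\big|\nabla^B(\pi_ke^{itR(k)})\big|.
$$
The terms with $|k-m|>cm/2$ have a sum that is exponentially small in $m$. For the other $k$, within distance $B$ of $k$ we have $|R^{(r)}|\le C((1+|y_k|)/\sqrt m)^r$ for $1\le r\le B$. There the $l$th derivative of $e^{itR}$, and hence its $l$th difference, is at most
$$C\big((1+|t|)(1+|y_k|)/\sqrt m\big)^l,\qquad l\le B.$$
Also, $\nabla^l\pi_k/\pi_k$ is the $l$th Charlier polynomial, so $\sum_{k\ge0}(\nabla^l\pi_k)^2/\pi_k=l!\,m^{-l}$. By the Leibniz rule for differences and the Cauchy-Schwarz inequality, the sum above is at most $C((1+|t|)/\sqrt m)^B$. Since $|\phi|\le1$ and $|1-e^{iv}|\ge2\langle v\rangle/\pi$, part (1) follows.

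(2) The local limit theorem for $N$ gives $\sum_k|\pi_k-m^{-1/2}\Phi'(y_k)|\to0$. On $I$ we have $R(k)=\beta y_k^2/2+O(|y_k|^3/\sqrt m)$. Hence, uniformly in $v$,
$$
|\phi|=\Big|\sum_{k\in\zz}m^{-1/2}\Phi'(y_k)e^{it\beta y_k^2/2+ivk}\Big|+o(1).
$$
By Poisson summation, the first term on the right is at most
$$
(1+t^2\beta^2)^{-1/4}\sum_{l\in\zz}\exp\left(-\frac{m(v-2\pi l)^2}{2(1+t^2\beta^2)}\right).
$$
The last sum is at most $1+o(1)$, uniformly in $v$.

(3) Split $I$ into blocks of length between $\sqrt m$ and $2\sqrt m$. The sequence $\pi_k$ is unimodal with maximum $O(m^{-1/2})$. Hence its maxima and its variations over the blocks add up to $O(m^{-1/2})$. Apply Abel summation and Lemma \ref{lemV} on each block. With $\Lambda=|t|m^{1-r}$, we obtain
$$
|\phi|\le C\big(\Lambda^\alpha+m^{-2^{1-r}}\Lambda^{-\alpha}\big)+\pp(N\notin I).
$$
The last term is exponentially small in $m$. For $r=2$, the bracket equals $(|t|/m)^{1/2}+|t|^{-1/2}\le C|t|^{-1/6}$. For $r\ge3$ we have $m^{-5/4}\le\Lambda\le Cm^{-1/4}$ and $2^{1-r}\ge3\alpha/2$. The bracket is then at most $Cm^{-\alpha/4}\le C|t|^{-\epsilon_r}$.
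\end{proof}

\begin{lem}\label{lem2}
Let $\mathbf P$ and $g$ be as in Theorem \ref{thmG}. For all integers $A,B\ge1$ and letters $j\ne l$, there is $k_0$ such that, for $|t|\le n^A$,
$$
|\chi_n(t)|\le C(1+|t|)^{-B}\big(1+\sqrt n\langle t(a_j-a_l)\rangle\big)^{-B}\prod_{k>k_0}\rho_k(t).
$$
\end{lem}

\begin{proof}
For each fixed letter $k$, Lemma \ref{lem1} applies to $f_n$ with $m=m_k$ and small $c$. Since $f_n'(m_k)=a_k+O(n^{-2})$, we may replace $f_n'(m_k)$ by $a_k$ in part (1). Put $w=\sqrt n/(1+|t|)$. We have
$$
(1+w\langle u+ta_j\rangle)(1+w\langle u+ta_l\rangle)\ge1+w\langle t(a_j-a_l)\rangle
$$
and $\int_{-\pi}^\pi(1+w\langle u+ta_j\rangle)^{-2}du\le2/w$. Using part (1) with exponent $B+2$ in \eqref{bart}, we get
$$
|\chi_n(t)|\le C(1+|t|)^{B+1}\big(1+\sqrt n\langle t(a_j-a_l)\rangle\big)^{-B}\prod_{k\ne j,l}\rho_k(t).
$$
For each $2\le r\le A+3$, use \eqref{G1} to choose $\lceil(2B+1)/\epsilon_r\rceil$ letters $k\ne j,l$ with $g^{(r)}(p_k)\ne0$. By Lemma \ref{lem1}(3), the product of their factors $\rho_k(t)$ is at most $C|t|^{-2B-1}$ for $|t|\in J_r(n)$. It remains to take $k_0$ larger than $j$, $l$ and all the chosen letters.
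\end{proof}

Fix two letters with $a_j\ne a_l$, and put
$$
t_*=\frac\pi{|a_j-a_l|},\qquad\mathcal I_n(A)=\int_{t_*\le|t|\le n^A}|\chi_n(t)|\,dt .
$$

\begin{lem}\label{lem3}
Let $\mathbf P$ and $g$ be as in Theorem \ref{thmG}, and let $A,B>0$.
\begin{enumerate}[$(1)$]
\item We have $|\chi_n(t)|\le C(1+\sqrt n|t|)^{-B}$ for $|t|\le t_*$, and $\mathcal I_n(A)=O(n^{-1/2})$.
\item Under \eqref{G2}, $\mathcal I_n(A)=o(n^{-1/2})$.
\item For the entropy estimators, $\mathcal I_n(A)=O(n^{-\gamma})$ for every $\gamma<\Gamma(\overline\lambda,d)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first bound is immediate from Lemma \ref{lem2}. The integral of $(1+\sqrt n\langle t(a_j-a_l)\rangle)^{-2}$ over any unit interval is $O(n^{-1/2})$. Hence, for $0\le T\le T'\le n^A$,
\begin{equation}\label{int}
\int_{T\le|t|\le T'}|\chi_n(t)|\,dt\le\frac C{(1+T)\sqrt n}\sup_{T\le|t|\le T'}\prod_{k>k_0}\rho_k(t).
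\end{equation}
This proves (1).

Let $0<t_1<2\pi/d$, where $2\pi/0=\infty$. For each $t\in(0,t_1]$ there is a letter $k$ with $\langle t(a_k-a_1)\rangle>0$, and this quantity is bounded below near $t$. Compactness and Lemma \ref{lem2}, applied to finitely many pairs of letters, give
\begin{equation}\label{compact}
\sup_{t_*\le|t|\le t_1}|\chi_n(t)|=O(n^{-B})\quad\text{for every } B.
\end{equation}

(2) By \eqref{int}, the range $|t|\ge T$ contributes at most $C/(T\sqrt n)$. So it suffices to treat $t_*\le|t|\le T$ for fixed $T$. If $d=0$, use \eqref{compact}. Otherwise, Lemma \ref{lem1}(2) gives, for every $k_1$,
$$
\limsup_n\sup_{t_*\le|t|\le T}\prod_{k>k_0}\rho_k(t)\le\prod_{k_0<k\le k_1}\big(1+t_*^2(p_kg''(p_k))^2\big)^{-1/4}.
$$
The right side tends to $0$ as $k_1\to\infty$, and \eqref{int} applies.

(3) By (1), we may assume that $\overline\lambda<\infty$. Choose $\lambda>\overline\lambda$, $t_1\in(0,2\pi/d)$ and $\zeta\in(0,1)$ such that
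$$
\gamma<\gamma':=\frac12+\frac{1-\zeta}{4\lambda}\ln(1+t_1^2).
$$
Apart from a bounded number of them, the letters $k\le(1-\zeta)\lambda^{-1}\ln n$ satisfy $k>k_0$ and $m_k\ge n^\zeta$. For $r\ge2$,
$$f_n^{(r)}(x)=(-1)^{r-1}(r-2)!\,x^{1-r}+O(x^{-r-1}),$$
so Lemma \ref{lem1} applies to all these letters with the same constants.

Since $n^A\le m_k^{A/\zeta}$, part (3) of that lemma with $x=m_k$ gives $\rho_k(t)\le C|t|^{-\epsilon}$ for $1\le|t|\le n^A$, with a fixed $\epsilon>0$. This is less than $(1+t_1^2)^{-1/4}$ once $|t|$ exceeds a constant. Below that constant, part (2) applies with $\beta=-1+o(1)$. Therefore
$$
\rho_k(t)\le(1+t_1^2)^{-1/4}+o(1),
$$
uniformly over these letters and $t_1\le|t|\le n^A$. By \eqref{int}, this range contributes at most $n^{-\gamma'+o(1)}$. The remaining range is covered by \eqref{compact}.
\end{proof}

The next two lemmas concern the entropy estimators at small frequencies, for $\mathbf P$ with infinite support. The order count for cumulants of polynomials goes back to James and Mayne \cite{JM}. The passage from cumulant bounds to characteristic functions follows the method of \cite{SS}. Put $\ell_j=1+\ln(n/\max(m_j,1))$. Since $\ell_j\le1+\min(\ln n,|\ln p_j|)$,
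\begin{equation}\label{ell}
\sum_jm_j\ell_j^r\le C_rnL_n^r .
\end{equation}

\begin{lem}\label{lem4}
For real $t,u$, let $U=tf_n(N_j)+uN_j$ and $v=|t|\ell_j+|u|$. Uniformly in $j$,
\begin{equation}\label{cell1}
|\kappa_r(U)|\le C_rv^rm_j,\qquad r\ge1 .
\end{equation}
For every integer $B\ge3$ there is $\eta\in(0,1/8]$ such that, uniformly in $j$ and $v\le n^{-1/2+\eta}$,
\begin{equation}\label{cell2}
\Big|\ee e^{i(U-\ee U)}-\exp\sum_{r=2}^{8B}\frac{i^r\kappa_r(U)}{r!}\Big|\le Cm_jn^{-B}.
\end{equation}
\end{lem}

\begin{proof}
Write $m=m_j$ and $N=N_j$. If $m\le4$, then $|U|\le CvN^2$. Hence $\ee|U|^r\le C_rv^rm$, which gives \eqref{cell1}.

Let $m>4$ and $\xi=(N-m)/m$, so that $\|\xi\|_q\le C_qm^{-1/2}$ for all $q$. Regard $U$ as a function of $\xi$, with value $U_0=O(vm)$ at $\xi=0$. Each of its derivatives is $O(vm)$ on $|\xi|\le1/2$, and $|U|\le Cvm(1+|\xi|)^2$ everywhere. Thus, for each fixed $D\ge1$,
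\begin{equation}\label{taylor}
U=U_0+m\Pi(\xi)+R,\qquad|R|\le Cvm|\xi|^{D+1},
\end{equation}
where $\Pi$ is a polynomial of degree at most $D$, with $\Pi(0)=0$ and coefficients $O(v)$. In particular, $\|m\Pi(\xi)\|_q\le Cv\sqrt m$ and $\|R\|_q\le Cvm^{(1-D)/2}$. Multilinearity of cumulants and H\"older's inequality give, for fixed $r\ge2$,
\begin{equation}\label{diff}
|\kappa_r(U)-\kappa_r(m\Pi(\xi))|\le Cvm^{(1-D)/2}(v\sqrt m)^{r-1}.
\end{equation}

We have $|\kappa_k(\xi)|\le m^{1-k}$ for all $k\ge1$. A partition in Lemma \ref{lemLS} connects $r$ groups, so it satisfies $\sum_E(|E|-1)\ge r-1$. When all $d_l\le D$, there are at most $(Dr)^{Dr}$ partitions. Therefore
\begin{equation}\label{poly}
|\kappa_r(m\Pi(\xi))|\le m(Cvr^D)^r\quad\text{for all } r\ge2,
\end{equation}
with $C$ independent of $r$. Taking $D=r$ in \eqref{taylor}--\eqref{poly} proves \eqref{cell1}. We also obtain, for every $m>0$ and $r\ge2$,
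\begin{equation}\label{moments}
\ee|U-\ee U|^r\le C_rv^r\max(m,m^{r/2}).
\end{equation}

For \eqref{cell2}, take $M=8B$, $D=4B+5$ and $\eta=1/(20D)$.

Suppose first that $m\le\sqrt n$, and put $X=U-\ee U$. By \eqref{moments}, $\ee X^2\le Cn^{-1/4}$ and $\ee|X|^{M+1}\le Cmn^{-(M+1)/8}$. Hence $|\ee e^{iyX}-1|\le1/2$ for $0\le y\le1$. On this interval the derivative of order $M+1$ of $\ln\ee e^{iyX}$ is bounded by $C\ee|X|^{M+1}$. Taylor's formula gives \eqref{cell2}.

Suppose now that $m>\sqrt n$, and put $X=m\Pi(\xi)-\ee\, m\Pi(\xi)$. Then $\|R\|_1\le Cn^{-B-1}$, and \eqref{diff} is $O(n^{-B})$ for $r\le M$ because $\eta M\le1$. Let
$$
J=2\lceil n^{3\eta}\rceil,\qquad F(z)=\sum_{r=2}^J\kappa_r(X)\frac{z^r}{r!}.
$$
For $r\le J$, the quantity $Cvr^D$ in \eqref{poly} is at most $n^{-1/4}/4$. So for $|z|\le2$, the terms of $F$ with $r>M$ add up to $O(n^{-B})$, and the other terms add up to $O(mv^2)=O(n^{2\eta})$.

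By Cauchy's estimate, the Taylor coefficients $c_k$ of $e^F$ satisfy $|c_k|\le2^{-k}e^{Cn^{2\eta}}$. Moreover, $c_k=\ee X^k/k!$ for $k\le J$. Since $J$ is even,
$$
|\ee e^{iX}-e^{F(i)}|\le c_J+\sum_{k\ge J}|c_k|\le3\cdot2^{-J}e^{Cn^{2\eta}}=O(n^{-B}).
$$
In particular $|e^{F(i)}|\le2$. Finally, $F(i)$ differs from the exponent in \eqref{cell2} by $O(n^{-B})$, and $|\ee e^{iX}-\ee e^{i(U-\ee U)}|\le2\|R\|_1$. This proves \eqref{cell2}.
\end{proof}

\begin{lem}\label{lem5}
Let $K_r=\kappa_r(S_n)$.
\begin{enumerate}[$(1)$]
\item We have $K_2\ge cn$ for some $c>0$, and $|K_r|\le C_rnL_n^r$ for $r\ge2$.
\item For every integer $q\ge4$ there is $\eta'\in(0,1/10)$ such that, for $|t|\le n^{-1/2+\eta'}$,
$$
\Big|\chi_n(t)-\exp\sum_{r=1}^qK_r\frac{(it)^r}{r!}\Big|\le Cn^{-(q-3)/4}.
$$
\item Under \eqref{mom}, $K_2/n\to\sigma^2$ and $K_3/n\to\mu_3-3\sigma^2$.
\end{enumerate}
\end{lem}

\begin{proof}
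By Lemma \ref{lem3}(1), $|\chi_n(C_1/\sqrt n)|\le1/2$ for a large constant $C_1$. Since $|\chi_n(t)|\ge1-K_2t^2/2$, we get $K_2\ge n/C_1^2$.

\emph{Step 1: multiplying over the letters.} Fix a large integer $B$, and take $\eta$ from Lemma \ref{lem4}. Define a polynomial $\Psi$ by
$$
n\Psi(z,w)=\sum_{r=2}^{8B}\frac1{r!}\kappa_r\left(\frac z{L_n}S^*+wN^*\right),\qquad z,w\in\rr .
$$
Cumulants add over the letters. By \eqref{cell1} and \eqref{ell}, $\Psi$ is bounded on $[-1,1]^2$ uniformly in $n$, so its coefficients are bounded. It has no terms of degree less than two, and the coefficient of $w^2$ is $1/2$.

Let $|t|\le n^{-1/2+\eta/4}$ and $u_n=n^{-1/2+\eta/2}$. For $u_n\le|u|\le\pi$, Lemma \ref{lem1}(1) shows that $\phi_1(t,u)$ is smaller than every power of $n$. For $|u|\le u_n$, we multiply the estimates \eqref{cell2} over $j$. The characteristic functions have modulus at most one, and the errors add up to $O(n^{1-B})$. Hence \eqref{bart} gives
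\begin{equation}\label{step1}
\chi_n(t)=\frac{e^{it\ee S^*}}{\varpi_n}\int_{-u_n}^{u_n}e^{n\Psi(iL_nt,iu)}du+O(n^{2-B}).
\end{equation}

\emph{Step 2: the saddle point.} The coefficients of $\Psi$ range over a compact set. By the implicit function theorem, there are $\delta>0$, independent of $n$, and an analytic function $w(z)=O(|z|)$ on $|z|\le\delta$ with $\partial_w\Psi(z,w(z))=0$. For small real $y$,
$$
\Psi(z,w(z)+iy)-\Psi(z,w(z))=-\frac{y^2}2\big(1+O(|z|+|y|)\big).
$$
So, if $\epsilon$ and $\delta$ are small constants,
$$
I(z):=\frac1{\varpi_n}\int_{-\epsilon}^\epsilon e^{n[\Psi(z,w(z)+iy)-\Psi(z,w(z))]}dy=1+O(|z|+n^{-1/2}),
$$
and $|I(z)-1|\le1/2$ for $|z|\le\delta$. Thus
$$
\Omega(z)=n\Psi(z,w(z))+\ln I(z)
$$
is analytic on this disc, and $\Omega(z)=O(n|z|^2+|z|+n^{-1/2})$.

Now take $z=iL_nt$, so that $|z|=o(u_n)$. The number $i\varpi_ne^{\Omega(z)}$ is the integral of the entire function $w\mapsto e^{n\Psi(z,w)}$ from $w(z)-i\epsilon$ to $w(z)+i\epsilon$. Deform the path into the polygon with intermediate vertices $w(z)-iu_n$, $-iu_n$, $iu_n$ and $w(z)+iu_n$. Off the middle segment, $w=iy+O(|z|)$ with $u_n\le|y|\le\epsilon$, and hence $\operatorname{Re}\Psi(z,w)\le-u_n^2/4$. These parts contribute $O(e^{-n^\eta/4})$. With $\Theta(z)=z\ee S^*+\Omega(L_nz)$, formula \eqref{step1} becomes
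\begin{equation}\label{step2}
\chi_n(t)=e^{\Theta(it)}+O(n^{2-B}),\qquad|t|\le n^{-1/2+\eta/4}.
\end{equation}
By Cauchy's estimate,
\begin{equation}\label{cauchy}
|\Theta^{(r)}(0)|\le Cn\,r!\,(L_n/\delta)^r\quad\text{for all } r\ge2 .
\end{equation}

\emph{Step 3: identifying the coefficients.} Both $|S_n|$ and $|\ee S^*|$ are $O(n\ln n)$. Hence the functions $\ln\chi_n(y/n^2)$ and $\Theta(iy/n^2)$ are analytic for $|y|\le2$ and tend to zero uniformly there. By \eqref{step2}, their difference $E(y)$ is $O(n^{2-B})$ on $[-1,1]$.

Approximating $E^{(r)}(0)$ by a difference quotient with a small step $h$ gives $|E^{(r)}(0)|\le C(n^{2-B}h^{-r}+h)$. Take $h=n^{-(B-2)/(r+1)}$. With $K_0=0$, we obtain
\begin{equation}\label{match}
|K_r-\Theta^{(r)}(0)|\le Cn^{2r-(B-2)/(r+1)}\quad\text{for each fixed } r\ge0 .
\end{equation}
Given $q$, choose $B\ge q+2$ so large that this is $O(n^{-q})$ for all $r\le q$. Then \eqref{cauchy} proves the upper bounds in (1). It also shows that the terms of degree greater than $q$ in $\Theta(it)$ add up to $O(n^{1-(q+1)/4})$, because $L_n|t|/\delta\le n^{-1/4}$. Since $|e^{\Theta(it)}|\le2$ by \eqref{step2}, part (2) follows with $\eta'=\eta/4$.

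\emph{Step 4: the limits.} Let $L_n=1$ and $\bar a=\operatorname{Cov}(S^*,N^*)/n$. Then $w(z)=-\bar az+O(z^2)$. Since $w(z)$ is a critical point, $\Psi(z,w(z))=\Psi(z,-\bar az)+O(z^4)$. With \eqref{match}, this gives
$$
K_r=\sum_j\kappa_r\big(f_n(N_j)-\bar aN_j\big)+O(1),\qquad r=2,3 .
$$
For fixed $j$, with $m=m_j$ and $\xi$ as in \eqref{taylor},
$$f_n(N_j)=f_n(m)+m\big(a_j\xi-\xi^2/2\big)+R,\qquad\|R\|_3=O(m^{-1/2}).$$
So $\operatorname{Cov}(f_n(N_j),N_j)/m\to a_j=-\ln p_j-1$. Dominated convergence, justified by \eqref{cell1} and \eqref{mom}, gives $\bar a\to H-1$.

Put $x_j=-\ln p_j-H$. The joint cumulant of $\xi,\xi,\xi^2$ is $2m^{-2}+m^{-3}$. It follows that $\kappa_r(f_n(N_j)-\bar aN_j)/m$ tends to $x_j^2$ for $r=2$, and to $x_j^3-3x_j^2$ for $r=3$. A second use of dominated convergence proves (3).
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmG}}]
The Fourier transforms of the functions $w_\pm$ in Lemma \ref{lemF}(2) are bounded by $|I|+2\pi/T$. Take $T=n^A$ and an interval $I$ of length $\delta\sqrt n$. Fourier inversion and Lemma \ref{lem3}(1) give
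$$
\pp(S_n\in I)\le\ee w_+(S_n)\le\left(|I|+\frac{2\pi}T\right)\int_{-T}^T|\chi_n(t)|\,dt\le C\delta .
$$
This proves (1).

For (2), let $\psi_n$ be the characteristic function of $W_n$, so that $|\psi_n(\tau)|=|\chi_n(\tau/(\sigma\sqrt n))|$. With $T=n^{A+1}$, we have
$$
e_n:=\int_{-T}^T|\psi_n(\tau)-e^{-\tau^2/2}|\,d\tau\longrightarrow0 .
$$
Indeed, on $|\tau|\le t_*\sigma\sqrt n$ the integrand tends to zero pointwise, and it is at most $C(1+|\tau|)^{-2}$ by Lemma \ref{lem3}(1). The remaining range contributes $o(1)$ by Lemma \ref{lem3}(2).

Now let $I=(x,x+\delta]$. Comparing $\ee w_\pm(W_n)$ with $\int w_\pm\,d\Phi$ by Fourier inversion, we find
$$
\big|\pp(W_n\in I)-(\Phi(x+\delta)-\Phi(x))\big|\le\left(\delta+\frac{2\pi}T\right)e_n+\frac{2\pi}T .
$$
The right side is $o(\delta)$, uniformly in $x$ and $\delta\ge n^{-A}$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{corG}}]
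If the support has $k$ letters, then $\hat\theta_n$ takes at most $(n+1)^k$ values. If $\mu$ and $\nu$ are integers, then $n^{\mu+\nu}\hat\theta_n$ is an integer in $[0,n^{\mu+\nu}]$. In both cases there is an atom whose mass is at least a fixed negative power of $n$, so $W_n$ is not locally normal.

In the remaining case, the support is infinite and $g$ is not a polynomial. Each $g^{(r)}(x)$ is $x^{\mu-r}$ times a function that is analytic at $0$ and not identically zero. So $g^{(r)}$ has no zero in some interval $(0,\epsilon)$, which gives \eqref{G1}. In particular, $g'$ is strictly monotone near $0$, and the $a_j$ take infinitely many values. If $\mu\ge1$, these values converge to a finite limit, so $d=0$. If $\mu<1$, then $|p_jg''(p_j)|\to\infty$. Thus \eqref{G2} holds and Theorem \ref{thmG} applies.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmL}}]
If the support is infinite, Lemma \ref{lem3} holds for all three estimators, and the proof of Theorem \ref{thmG}(2) applies unchanged. If the support has $k$ letters, then $\tilde H_n$ has an atom of mass at least $(n+1)^{-k}$.
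\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmE}}]
Put $V=\sqrt{K_2}$ and $\varepsilon=L_n^3/\sqrt n$, and let $\psi_n$ be the characteristic function of $Z_n=(S_n-K_1)/V$. By Lemma \ref{lem5}(1),
\begin{equation}\label{cum}
c\sqrt n\le V\le CL_n\sqrt n,\qquad|\kappa_{r,n}|\le C_r\varepsilon^{r-2}\quad(r\ge3).
\end{equation}
Apply Lemma \ref{lem5}(2) with $q=4s+7$, and put $\tau_n=Vn^{-1/2+\eta'}$. For $|\tau|\le\tau_n$ we have $\psi_n(\tau)=e^{-\tau^2/2}F(1)+O(n^{-s-1})$, where
$$
F(y)=\exp\sum_{l=1}^{q-2}y^l\,\frac{\kappa_{l+2,n}(i\tau)^{l+2}}{(l+2)!}.
$$
The sum in \eqref{edge} is the Taylor polynomial of $F$ of degree $s$, evaluated at $y=1$. By \eqref{cum}, $F$ is uniformly bounded on the disc of radius $1/(\varepsilon(|\tau|+|\tau|^3))$. This radius is at least $2$, since $\eta'<1/10$. Cauchy's estimate therefore gives
$$
|\psi_n(\tau)-\hat G_{n,s}(\tau)|\le C\big(\varepsilon(|\tau|+|\tau|^3)\big)^{s+1}e^{-\tau^2/2}+Cn^{-s-1}.
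$$
For $|\tau|\le n^{-s-1}$ we use the bound $|\psi_n(\tau)-\hat G_{n,s}(\tau)|\le C|\tau|$ instead. Hence
$$
\int_{|\tau|\le\tau_n}\frac{|\psi_n(\tau)-\hat G_{n,s}(\tau)|}{|\tau|}\,d\tau\le C\varepsilon^{s+1}.
$$

Since $\tau_n\ge cn^{\eta'}$, the integral of $|\hat G_{n,s}(\tau)/\tau|$ over $|\tau|\ge\tau_n$ is smaller than every power of $n$. By Lemma \ref{lem3}(1), so is the integral of $|\psi_n(\tau)/\tau|$ over $\tau_n\le|\tau|\le t_*V$. Also, $G_{n,s}'$ is uniformly bounded. Lemma \ref{lemF}(1) with $T=Vn^{s+1}$ now gives
$$
\Delta_{n,s}\le C\varepsilon^{s+1}+C\,\mathcal I_n(s+1).
$$
Parts (2) and (3) of Lemma \ref{lem3} yield \eqref{E1} and \eqref{E2}, respectively.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{corE}}]
The first two assertions follow from Lemma \ref{lem5}(3) and \eqref{E1}. Under the conditions of the last one, $\Gamma(\overline\lambda,d)=\infty$, and \eqref{E2} applies with $L_n=1$.
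\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmS}}]
Put $t_0=2\pi/d$ and $\omega_\infty=\frac14\ln(1+t_0^2)$. Suppose that $\Delta_{n,s}=O(n^{-\gamma})$, and choose $a$ with
$$
\omega_\infty/\underline\lambda<a<\gamma-1/2 .
$$
Since $\underline\lambda>0$, condition \eqref{mom} holds. By \eqref{cum}, $V$ is of order $\sqrt n$, and each moment of $Z_n$ is bounded in $n$. Let $\zeta=\gamma-1/2-a$. Markov's inequality on $|x|>n^\zeta$ gives
$$
\int_\rr|\pp(Z_n\le x)-G_{n,s}(x)|\,dx=O(n^{\zeta-\gamma}).
$$
Integration by parts then shows that $|\psi_n(\tau)-\hat G_{n,s}(\tau)|\le C|\tau|n^{\zeta-\gamma}$. At $\tau=t_0V$, the term $\hat G_{n,s}(\tau)$ is exponentially small. Hence
\begin{equation}\label{res}
|\chi_n(t_0)|\le Cn^{-a}.
\end{equation}

We show that \eqref{res} is impossible. Let $f(k)=-k\ln k+b(k)$, so that $S_n=n\ln n+\sum_jf(Y_j)$. For a Poisson variable $N$ with mean $m$, put
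$$
Q(m)=\ee\exp\big(it_0[f(N)+N(1+\ln m)]\big),\qquad\omega(m)=-\ln|Q(m)|\ge0 .
$$
The function $e^mQ(m)$ is an entire function evaluated at $m^{1+it_0}$, so $Q$ is real analytic on $(0,\infty)$. Also $|Q(m)-1|\le2m$. Therefore $\omega$ is locally integrable, and $\omega(m)=O(m)$ as $m\to0$.

As $m\to\infty$, the variable $N\ln(N/m)-N+m$ converges in distribution to $\chi_1^2/2$, and $b(N)$ converges in probability to a constant. Hence $\omega(m)\to\omega_\infty$. For each $\epsilon>0$, it follows that
\begin{equation}\label{omega}
\int_0^y\omega(m)\frac{dm}m\le(\omega_\infty+\epsilon)\max(\ln y,0)+C\min(1,y),\qquad y>0 .
\end{equation}

Now let the $N_j$ be independent Poisson variables with means $xp_j$, for real $x\ge1$, and let $N^*$ be their sum. Since $t_0\ln(p_j/p_1)\in2\pi\zz$ for every $j$,
$$
\prod_jQ(xp_j)=\ee\exp\Big(it_0\sum_jf(N_j)+it_0(1+\ln(xp_1))N^*\Big).
$$
Given $N^*=n$, the conditional expectation on the right has modulus $|\chi_n(t_0)|$. Since $\pp(N^*<x/2)$ is exponentially small, \eqref{res} implies that $\prod_j|Q(xp_j)|\le Cx^{-a}$. Equivalently,
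$$
\sum_j\omega(xp_j)\ge a\ln x-C .
$$

Fix $0<\lambda<\underline\lambda$, so that $p_j\le Ce^{-\lambda j}$. Integrate the last inequality against $dx/x$ over $[1,X]$ and use \eqref{omega}. As $X\to\infty$,
$$
\frac a2\ln^2X-C\ln X\le\sum_j\int_0^{Xp_j}\omega(m)\frac{dm}m\le\frac{\omega_\infty+\epsilon}{2\lambda}\ln^2X+O(\ln X).
$$
Thus $a\le(\omega_\infty+\epsilon)/\lambda$. Letting $\epsilon\downarrow0$ and $\lambda\uparrow\underline\lambda$ contradicts the choice of $a$.
\end{proof}

\end{document}
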